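# RCAR: Random-Cube Accept Reject, a Universal Algorithm for Non-Linear Top-$K$ Subset Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent repeatedly chooses $K$ of $N$ arms and observes only a joint reward. The DART algorithm of Agarwal, Aggarwal, Quinn and Umrawal has regret $\tilde O(U^2K\sqrt{NKT})$ when better arms make better subsets and the reward is $U$-bi-Lipschitz. We study what is achievable under the first assumption alone. Call a class of such rewards *hereditary* if it is closed under relabeling arms, accepting optimal arms and rejecting suboptimal ones. We give one algorithm, RCAR, that uses $O(N)$ memory and competes with the best algorithm for every hereditary class simultaneously. For fixed $K$, it attains the minimax regret of each class up to logarithmic factors and an additive $\tilde O(\sqrt{NT})$, and we give a formula for that regret. For arbitrary $K$, if any algorithm achieves regret $A\sqrt T$ on the class with $A\ge1$, then RCAR achieves $\tilde O(A\sqrt{NT})$. This yields a necessary and sufficient condition for regret polynomial in $N$. As a special case, we remove the factor $K$ between the upper and lower bounds for DART's setting.

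## 1 Introduction

We study top-$K$ subset selection when the value of a subset is an unknown non-linear function of its members. A recommender sees whether a list was clicked, a retailer sees the profit of a bundle, and a storage client sees when enough servers have answered. None of them sees the contributions of individual items. Treating each subset as a separate arm gives regret of order $\sqrt{\binom NKT}$.

Agarwal et al. (2021) identified a structure shared by these problems: the arms have a hidden ranking, and replacing an arm by a better one never hurts. Their algorithm, DART, accepts good arms and rejects bad ones in linear space. Its analysis also needs a bi-Lipschitz constant $U$. This second assumption is costly. In the click model with click probabilities above $1/2$, one has $U\ge2^{K-1}$.

The assumption cannot simply be deleted. A reward that pays a bonus only on the best subset respects the ranking, and it forces a search through all subsets. So which ranked rewards can be learned, at what rate, and must the agent know what kind of reward it faces?

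Our contributions are the following.

1. **A universal algorithm.** RCAR takes only $N,K,T$ as input and uses $O(N)$ memory and $\tilde O(N)$ time per round. For fixed $K$, it is minimax optimal on every hereditary class, up to logarithms and an additive $\tilde O(\sqrt{NT})$. For arbitrary $K$, it loses at most a factor $\tilde O(\sqrt N)$ against any achievable $\sqrt T$ rate (Theorem 7).
2. **A characterization.** We give a formula for the minimax regret at fixed $K$. For arbitrary $K$, regret $\mathrm{poly}(N)\sqrt T$ is achievable, up to logarithms, exactly when the expected gap of a random subset is at most polynomially many standard deviations of its value (Corollary 8).
3. **Necessity of heredity.** Without it, a single algorithm must lose an exponential factor on some class (Proposition 3).
4. **Explicit rates.** RCAR has regret $\tilde O(U^2\sqrt{NKT})$ in DART's setting, $\tilde O(\sqrt{NKT})$ under diminishing returns, and $\tilde O(\sqrt{KN^rT})$ for rewards of unknown degree $r$ (Corollary 9).

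## 2 Related Works

Accept-reject algorithms go back to Bubeck et al. (2013), and Rejwan and Mansour (2020) adapted them to sums under full-bandit feedback. For the mean of correlated arms, the lower bound is of order $\sqrt{NKT}$ up to logarithms (Agarwal et al., 2021; see also A. Cohen et al., 2017, and Ito et al., 2019). For non-linear rewards, Agarwal et al. (2021, 2022) assume two-sided continuity.

Simchowitz et al. (2016) treat identification for the maximum. Wagde and Saha (2025) give gap-dependent identification bounds for unknown monotone aggregation. Han et al. (2021) determine the adversarial minimax rate for fixed $K$ and a known link function.

The information ratio (Russo and Van Roy, 2016) and the decision-estimation coefficient (Foster et al., 2021) compare regret with information for general classes, and our upper bound has this form. Those methods use a prior or the class itself. Hanneke and Wang (2024) characterize learnability of a known class, and Brukhim et al. (2025) show that bandit learning can be computationally hard. Under a hidden ranking, we need neither knowledge of the class nor expensive computation.

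| Algorithm | Setup | Regret, up to logarithms |
|---|---|---|
| UCB on subsets | arbitrary | $\sqrt{\binom NKT}$ |
| Han et al. (2021) | known link of degree $r$ | $\sqrt{KN^rT}$ |
| DART | ranked, bi-Lipschitz | $U^2K\sqrt{NKT}$ |
| RCAR | ranked, bi-Lipschitz | $U^2\sqrt{NKT}$ |
| RCAR | any hereditary class, fixed $K$ | minimax regret $+\sqrt{NT}$ |
| RCAR | any hereditary class admitting $A\sqrt T$ | $A\sqrt{NT}$ |

Several ingredients are borrowed. L. Cohen et al. (2021) reduce team comparisons to stochastically transitive duels by exchanging two players, and Lemma 4 is in that spirit. Ranking by counted wins is standard (Heckel et al., 2019). Exposing high-order structure by random restrictions comes from Boolean analysis (Linial et al., 1993; Eldan et al., 2022). Our random budgets follow the restart idea of Luby et al. (1993).

## 3 Problem Formulation

Let $1\le K<N$ and $T\ge2$. In round $t$ the agent plays a $K$-set $S_t$, called an action. It observes a reward in $[0,1]$ whose conditional mean is $\mu(S_t)$. This includes any symmetric function of possibly correlated arm outcomes. The regret is
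$$R(\mu,T)=\mathbb E\sum_{t=1}^T\big(\max\mu-\mu(S_t)\big).$$
We write $F+i$ for $F\cup\{i\}$. Our only assumption is a weak form of Assumption 2 of Agarwal et al. (2021).

**Assumption 1 (Hidden ranking).** The arms have a ranking such that $\mu(F+i)\ge\mu(F+j)$ whenever $i$ ranks above $j$ and $F$ is a $(K-1)$-set containing neither.

We fix one such ranking as part of the instance. In the analysis, arms are named by rank. The first $K$ are called *optimal*, and they form a best action.

A *residual* of $\mu$ is obtained by accepting a set $\mathcal A$ of optimal arms and deleting some suboptimal arms. It is the instance $\nu(S)=\mu(\mathcal A\cup S)$ with the $n$ remaining arms and $k=K-|\mathcal A|$ slots. It inherits the ranking. Put $\ell=\min\{k,n-k\}$.

A class $\mathcal C$ of ranked instances is *hereditary* if it is closed under residuals and relabeling. Examples include:

- all increasing functions of a sum of arm weights;
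- all symmetric increasing functions of independent, stochastically ordered arms;
- all ranked polynomials of degree at most $r$;
- all relabeled residuals of any single instance.

Let $R^*(\mathcal C,T)$ be the minimax regret with Bernoulli rewards, for an agent that knows $\mathcal C$ and has unlimited computation. Bernoulli rewards are the hardest case, because an agent can replace any reward by a random bit with that mean.

**Three quantities.** Let $\psi(p)=\arcsin\sqrt p$, the variance-stabilizing transform for Bernoulli rewards. For a uniformly random action $S$ of $\nu$, define
$$\Delta(\nu)=\max\nu-\mathbb E\,\nu(S),\qquad V(\nu)=\operatorname{Var}\psi(\nu(S)).$$
We always have $\operatorname{Var}\nu(S)\le V(\nu)$. The two agree up to a constant when the means lie in $[1/4,3/4]$.

For $1\le m\le\ell$, an *$m$-cube* $Q$ consists of $m$ disjoint pairs of arms and $k-m$ further fixed arms. Its $2^m$ *vertices* are the actions containing the fixed arms and one arm from each pair. For a paired arm $i$, let $\nu_Q(i)$ be the average of $\nu$ over the vertices containing $i$.

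Let $\mathrm{kl}$ denote Bernoulli relative entropy, and let $\mathrm{js}(p,q)=\frac12\mathrm{kl}(p,\frac{p+q}2)+\frac12\mathrm{kl}(q,\frac{p+q}2)$. Write $\langle\cdot\rangle$ for the average over *cross pairs* $i\le k<j$. Define
$$d_m(i,j)=\mathbb E\ \mathrm{js}\big(\nu_Q(i),\nu_Q(j)\big),\qquad J(\nu)=\frac1n\sum_{m=1}^{\ell}\langle d_m(i,j)\rangle,$$
where $Q$ is uniform among the $m$-cubes having $\{i,j\}$ as a pair. If $\ell=0$, then $\Delta=V=J=0$.

Finally, let $\nu^\circ(S)$ be the average of $\nu$ over all actions with as many optimal arms as $S$. Then $\Delta(\nu^\circ)=\Delta(\nu)$.

**Lemma 1.** *Every ranked instance satisfies $V(\nu)\le4nJ(\nu)$ and $V(\nu^\circ)\le4\ell J(\nu)$.*

Thus comparisons inside cubes detect the variance due to interactions of every order. The proof is in Appendix B.

## 4 Lower Bounds on Top-$K$ Subset Selection

Throughout, $c>0$ is an absolute constant, and $C_k$ depends only on $k$ and may change between occurrences.

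**Theorem 2.** *Let $\mathcal C$ be hereditary, let $\nu\in\mathcal C$ have $n$ arms and $k$ slots, and let $t\ge1$.*

*(i) If $\Delta(\nu)\ge5\sqrt{V(\nu)}$, then $R^*(\mathcal C,t)\ge c\,\Delta(\nu)\min\{t,1/V(\nu)\}$. This holds even if the agent is told $\nu$ up to relabeling.*

*(ii) If $\Delta(\nu)\ge C_k\sqrt{nJ(\nu)}$, then $R^*(\mathcal C,t)\ge C_k^{-1}\Delta(\nu)\min\{t,1/J(\nu)\}$.*

*Proof outline.* For (i), a random relabeling of $\nu$ is indistinguishable from a constant reward for about $1/V$ rounds. For (ii), we hide the optimal arms among the middle third of the suboptimal arms. The upper and lower thirds then bound every effect the agent can observe. Appendix C gives the full proof, and also proves the next statement.

**Proposition 3.** *Let $N=4h$ and $K=2h$. There are classes of ranked instances, each closed under relabeling and each with minimax regret $\mathrm{poly}(N)\log T$, such that every agent has regret $2^{\Omega(N)}$ on one of them at $T=\binom{2h}h$.*

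## 5 Proposed RCAR Algorithm

DART scores an arm by the average reward of random actions containing it. Averaging can dilute the signal. If $K=2$ and only the best pair earns a bonus $\epsilon$, the scores differ by about $\epsilon/N$. Resolving this difference takes about $N^3/\epsilon^2$ rounds, although testing every pair takes only $N^2/\epsilon^2$.

Holding the other arms fixed avoids the dilution. For linear rewards, however, it is better to vary many arms at once. RCAR draws the number of varying pairs at random.

Let $H_s=\sum_{a=1}^s1/a$ and $\lambda=\log(4NT^2)$.

> **Algorithm RCAR$(N,K,T)$.** Initially all arms are undecided. Repeat the following epoch, stopping as soon as $T$ rounds have been played.
>
> 1. Let $n$ be the number of undecided arms, $k$ the number of open slots, and $\ell=\min\{k,n-k\}$. If $\ell=0$, play the only remaining action until the end.
> 2. Independently draw $m\in\{1,\dots,\ell\}$ with probability $1/(mH_\ell)$, and $L,B$ with $\mathbb P(L=2^s)=\mathbb P(B=2^s)=2^{-s-1}$ for $s\ge0$.
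> 3. Run $B$ *matches*, each as follows.
>    - Draw a uniform $m$-cube on the undecided arms.
>    - Play $L$ independent uniform vertices, together with the accepted arms. Replace each reward $r$ by a Bernoulli$(r)$ bit.
>    - For each pair $\{i,j\}$, let $\hat p_i$ and $\hat p_j$ be the average bits in the rounds containing $i$ and $j$. Say that $i$ *beats* $j$ if each was played at least $L/4$ times and $\psi(\hat p_i)-\psi(\hat p_j)>4\sqrt{\lambda/L}$.
> 4. Set $\hat\eta_i=\sqrt{\mathrm{wins}_i/B}-\sqrt{\mathrm{losses}_i/B}$, counting this epoch only. Sort the scores as $\hat\eta_{(1)}\ge\dots\ge\hat\eta_{(n)}$.
> 5. Accept $i$ if $\hat\eta_i>\hat\eta_{(k+1)}+4\sqrt{\lambda/B}$. Reject $i$ if $\hat\eta_i<\hat\eta_{(k)}-4\sqrt{\lambda/B}$.

An epoch accepts at most $k$ arms and rejects at most $n-k$, so an action always remains. The algorithm stores a constant number of counters per arm and takes $O(N\log N)$ operations per round.

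## 6 Regret Analysis

### 6.1 Moving arms to the accepted and rejected sets

Fix a residual $\nu$ and values $m,L$. Let $w_i$ and $z_i$ be the probabilities that arm $i$ wins and loses in one match. Set $\eta_i=\sqrt{w_i}-\sqrt{z_i}$. Define $g_i=\eta_i-\eta_{k+1}$ for $i\le k$, and $g_j=\eta_k-\eta_j$ for $j>k$.

**Lemma 4.** *We have $w_1\ge\dots\ge w_n$ and $z_1\le\dots\le z_n$. Given $m,L,B$, with probability at least $1-T^{-2}$, every decision of the epoch is correct and every arm with $g_i>8\sqrt{\lambda/B}$ is decided.*

We measure progress by $\Phi=H_k+H_{n-k}$, which lies in $[0,2H_N]$ and never increases.

**Lemma 5.** *A completed epoch started at $\nu$ decreases $\Phi$ in expectation by at least $J(\nu)/(2^{19}\lambda^2H_N)-e^{-\lambda}$.*

*Proof sketch.* A difference $\delta$ needs a budget of about $1/\delta^2$, which is drawn with probability about $\delta^2$. Random budgets therefore turn mean squared differences into expected progress. Both lemmas are proved in Appendix D.

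### 6.2 Total regret

Let $\Lambda=2^{18}\lambda^2H_N^2(4+\log_2T)^2=O(\log^6(NT))$.

**Theorem 6.** *Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. If $\Delta(\nu)\le\omega(J(\nu))$ for every residual $\nu$ of $\mu$, then RCAR satisfies*
$$R(\mu,T)\le T\,\omega(\Lambda/T)+1.$$

The proof is in Appendix E. The algorithm does not know $\omega$, so we may choose $\omega$ using the lower bounds. This gives our main result.

**Theorem 7.** *Let $\mathcal C$ be any hereditary class of instances with at most $N$ arms and at most $K$ slots. The following hold for RCAR and every $\mu\in\mathcal C$.*

*(a) We have*
$$R(\mu,T)\le C_K\Lambda\,\big(R^*(\mathcal C,T)+\sqrt{NT}\big).$$
*Moreover, $R^*(\mathcal C,T)+\sqrt{NT}$ is within a factor $C_K\Lambda$ of $\Psi+\sqrt{NT}$, where*
$$\Psi=\sup_{\nu\in\mathcal C}\Delta(\nu)\min\{T,1/J(\nu)\}.$$

*(b) With $M=N$ and an absolute implied constant,*
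$$R(\mu,T)=O\Big(\Lambda M\,R^*\big(\mathcal C,\lceil T/M\rceil\big)+\sqrt{\Lambda MT}\Big).$$
*If $\mathcal C$ is also closed under $\nu\mapsto\nu^\circ$, this holds with $M=K$. In particular, suppose $R^*(\mathcal C,t)\le At^\alpha$ for all $t\le T$, where $A\ge1$ and $\frac12\le\alpha\le1$. Then $R(\mu,T)=\tilde O(AM^{1-\alpha}T^\alpha)$.*

*Proof.* (a) By Theorem 2(ii), every $\nu\in\mathcal C$ satisfies
$$\Delta\le C_K\sqrt{NJ}+C_KR^*(\mathcal C,T)\,(J+1/T).$$
The right side is concave in $J$, so Theorem 6 gives the first claim.

By definition, $\Delta\le\Psi\cdot(J+1/T)$. Theorem 6 therefore gives $R^*\le(\Lambda+1)\Psi+1$. Conversely, $\Delta\min\{T,1/J\}$ is at most $C_KR^*$ when Theorem 2(ii) applies, and at most $C_K\sqrt{NT}$ otherwise.

(b) Apply Theorem 2(i) to $\nu$, or to $\nu^\circ$ when $M=K$, and use Lemma 1. For every $t$,
$$\Delta\le10\sqrt{MJ}+c^{-1}R^*(\mathcal C,t)\,(4MJ+1/t).$$
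Take $t=\lceil T/M\rceil$ and apply Theorem 6. The last assertion follows by substitution if $T\ge M$, and from $R\le T$ otherwise. ∎

The next corollary, proved in Appendix F, gives the exact condition that replaces bi-Lipschitz continuity.

**Corollary 8.** *Let $\mathcal C$ be a hereditary class with instances of unbounded size, and let $\frac12\le\alpha<1$. The following are equivalent.*

1. *Some agent has regret $\mathrm{poly}(N,\log T)\,T^\alpha$ on $\mathcal C$.*
2. *Uniformly over nonconstant $\nu\in\mathcal C$, we have $\Delta(\nu)\le\mathrm{poly}\big(n,\log(1/V(\nu))\big)\,V(\nu)^{1-\alpha}$.*
3. *RCAR has regret $\mathrm{poly}(N,\log T)\,T^\alpha$ on $\mathcal C$.*

## 7 Reward Setups

**Corollary 9.** *Under Assumption 1, RCAR has all of the following guarantees, without being told which one applies.*

*(a) **Bounded distortion.** Suppose there are numbers $\theta_i$ with $\theta_i-\theta_j\le\mu(F+i)-\mu(F+j)\le\kappa(\theta_i-\theta_j)$ for all $i<j$ and $F$. Then $R=\tilde O(\kappa\sqrt{NKT})$.*

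*(b) **Diminishing returns.** Suppose that for $i<j$, the gain $\mu(F+i)-\mu(F+j)$ does not increase when an arm of $F$ is replaced by a better one. Then $R=\tilde O(\sqrt{NKT})$.*

*(c) **Low degree.** If $\mu$ is a polynomial of degree at most $r$ in the arm indicators, then $R=\tilde O(\sqrt{KN^rT})$.*

*(d) **Order statistics.** If $\mu(S)$ is the expected $r$-th largest outcome of independent, stochastically ordered arms, then $R=\tilde O(C_K\sqrt{N^rT})$.*

The proof is in Appendix F.

DART's assumptions give (a) with $\theta_i=\mathbb E[X_i]/U$ and $\kappa=U^2$, where $X_i$ is the outcome of arm $i$. This saves a factor $K$ and needs no knowledge of $U$. For the mean reward, $\kappa=1$, and the bound matches the known lower bound up to logarithms.

Part (b) covers the click model, the maximum, and increasing concave functions of a sum, for independent stochastically ordered arms. No Lipschitz constant appears. Part (c) with $r=2$ covers ranked cross-selling rewards, and (d) covers waiting for $r$ of $K$ servers.

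For fixed $K$ and Bernoulli observations, the exponent of $N$ in (c) and (d) is optimal. To see this, let $r\le K$ and take
$$\mu(S)=\tfrac12+\epsilon\,\mathbf 1\{\{1,\dots,r\}\subseteq S\},\qquad p=\tbinom Kr\big/\tbinom Nr.$$
This reward has degree $r$. It also arises in (d) when all outcomes equal $1/2$, except that arms $1,\dots,r$ independently equal $1$ with probability $(2\epsilon)^{1/r}$.

For $\epsilon\le1/4$ we have $\Delta=\epsilon(1-p)$ and $V\le4\epsilon^2p$. If $p\le1/400$, Theorem 2(i) with $\epsilon=\min\{1/4,(pT)^{-1/2}\}$ gives regret $\Omega(\min\{T,\sqrt{T/p}\})$.

## 8 Conclusion

Under a hidden ranking, one linear-space accept-reject algorithm achieves polynomial regret on every hereditary class where any algorithm does. For fixed $K$, it attains every minimax rate above $\sqrt{NT}$, up to logarithms.

Two limitations remain. Our constant $C_K$ is of size $K^{O(K)}$, so for growing $K$ we prove general optimality only within the polynomial factors of Theorem 7(b). We do not know whether those factors are necessary. Also, the guarantees hold in expectation, and we have not optimized constants or logarithms for practical use.

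## Appendix A: Two Basic Tools

**Lemma 10.** *Let $\delta=|\psi(p)-\psi(q)|$. Then*
$$|p-q|\le\delta,\qquad|\sqrt p-\sqrt q|\le\delta,\qquad\delta^2\le\mathrm{kl}(p,q),\qquad\delta^2/4\le\mathrm{js}(p,q)\le\delta^2.$$
*If $\hat p$ averages $s$ independent Bernoulli$(p)$ variables, then $\mathbb P\big(|\psi(\hat p)-\psi(p)|>\sqrt{\lambda/s}\big)\le2e^{-\lambda}$.*

*Proof.* The first two bounds hold because $\sin^2$ and $\sin$ are $1$-Lipschitz. By Jensen's inequality,
$$\mathrm{kl}(p,q)\ge-2\log\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)=-2\log\cos\delta\ge\delta^2.$$
Applying this to both terms of $\mathrm{js}$ gives $\mathrm{js}\ge\delta^2/4$.

Let $u=(p+q)/2$. Bounding relative entropy by the $\chi^2$ divergence gives $\mathrm{js}\le(p-q)^2/(4u(1-u))=(p-q)^2\psi'(u)^2$. This is at most $\delta^2$ because $\psi'$ is convex.

The last claim follows from the Chernoff bound $\mathbb P(s\,\mathrm{kl}(\hat p,p)>\lambda)\le2e^{-\lambda}$. ∎

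The second tool is a direct consequence of Assumption 1. If $i<i'$ and $\tau$ exchanges $i$ and $i'$, then
$$\nu(S)\ge\nu(\tau S)\ \text{ when }i\in S,\qquad\nu(S)\le\nu(\tau S)\ \text{ when }i\notin S.\tag{1}$$

## Appendix B: Proof of Lemma 1

Assume $\ell\ge1$ and put $f=\psi\circ\nu$. Let $Q$ be a uniform $\ell$-cube, and let $S,S'$ be independent uniform vertices of $Q$.

**Step 1: a random cube retains half the variance.** The operator $Ph(S)=\mathbb E[h(S')\mid S]$ is self-adjoint for the uniform measure. We bound its eigenvalues by the standard contraction argument (Levin and Peres, 2017).

Consider adjacent actions $F+a$ and $F+b$, and let $\tau$ exchange $a$ and $b$. If $Q$ is a uniform cube through the first, then $\tau Q$ is a uniform cube through the second. If $\{a,b\}$ is a pair of $Q$, the two cubes coincide, and we choose the same vertex in both.

Otherwise, choose $S'$ and $\tau S'$. In an $\ell$-cube, either all arms inside a vertex or all arms outside it are paired. Hence at least one of $a,b$ is paired with a third arm. With probability $1/2$, therefore, $S'$ contains both or neither of $a,b$, and then $S'=\tau S'$. In the remaining case the two vertices are adjacent.

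Thus $P$ at least halves the largest difference of a function between adjacent actions. Every nonconstant eigenfunction consequently has eigenvalue at most $1/2$. So $\operatorname{Var}\mathbb E[f(S)\mid Q]=\operatorname{Cov}(f,Pf)\le V/2$, which gives
$$V\le2\,\mathbb E\operatorname{Var}(f(S)\mid Q).$$

**Step 2: the chain rule.** Order the pairs of $Q$ at random, and regard this order as part of $Q$. Let $\xi_m$ be the arm that $S$ takes from pair $m$, and let $Y\sim\mathrm{Bernoulli}(\nu(S))$. By Lemma 10 and the chain rule for mutual information,
$$\mathbb E\operatorname{Var}(f(S)\mid Q)\le\mathbb E\,\mathrm{kl}\big(\nu(S),\mathbb E[\nu(S)\mid Q]\big)=\sum_{m=1}^\ell I(\xi_m;Y\mid Q,\xi_{m+1},\dots,\xi_\ell).$$
Fixing $\xi_{m+1},\dots,\xi_\ell$ leaves a uniform $m$-cube with a uniform distinguished pair. The $m$-th term is therefore the average of $d_m$ over all pairs, and
$$V\le2\sum_{m=1}^\ell\binom n2^{-1}\sum_{i<j}d_m(i,j).\tag{2}$$

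**Step 3: passing to cross pairs.** Let $i<i'$, let $\tau$ exchange them, and let $Q$ be an $m$-cube that pairs $i$ with a third arm $j$. By (1) and Assumption 1,
$$\nu_Q(i)\ge\nu_{\tau Q}(i')\ge\nu_{\tau Q}(j)\ge\nu_Q(j)\quad\text{if }j>i',$$
$$\nu_{\tau Q}(j)\ge\nu_Q(j)\ge\nu_Q(i)\ge\nu_{\tau Q}(i')\quad\text{if }j<i.$$
The function $\mathrm{js}$ is nonnegative, convex and zero on the diagonal, so it grows as its arguments move apart. Hence $d_m(a,e)\ge\max\{d_m(a,b),d_m(b,e)\}$ whenever $a<b<e$.

For $i<i'\le k$, this gives $d_m(i,i')\le\frac1{n-k}\sum_{j>k}d_m(i,j)$. The sum over pairs of optimal arms is thus at most $k(k-1)\langle d_m\rangle=2\binom k2\langle d_m\rangle$. In the same way, the sum over pairs of suboptimal arms is at most $2\binom{n-k}2\langle d_m\rangle$. The average over all pairs is at most $2\langle d_m\rangle$, and (2) gives $V\le4nJ$.

For $\nu^\circ$, only cross pairs contribute to (2), and they form at most a fraction $2\ell/n$ of all pairs. Hence $V(\nu^\circ)\le4\ell J(\nu^\circ)$. With the optimal set held fixed, $J$ is convex in $\nu$ and invariant under permutations preserving that set. Since $\nu^\circ$ is the average of $\nu$ over these permutations, $J(\nu^\circ)\le J(\nu)$. ∎

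## Appendix C: Proofs of the Lower Bounds

**Lemma 11.** *Let $\nu_0$ be a fixed mean function and $\tilde\nu$ a random one on the same actions. Suppose every fixed action $S$ satisfies*
$$\mathbb E\big(\psi(\tilde\nu(S))-\psi(\nu_0(S))\big)^2\le\varepsilon,\qquad\mathbb P\big(\max\tilde\nu-\tilde\nu(S)<D/2\big)\le1/6.$$
*Then, with Bernoulli rewards, every agent has expected regret at least $D\min\{t,1/\varepsilon\}/44000$ on $\tilde\nu$ in $t$ rounds.*

*Proof.* The first round costs at least $5D/12$. It therefore suffices to prove regret at least $t_0D/22$ in $t_0$ rounds, for every positive integer $t_0\le1/(1000\varepsilon)$.

Under a reference law $\mathbb P_0$, draw $\tilde\nu$ but generate rewards from $\nu_0$. The actions are then independent of $\tilde\nu$. Let $(1+\zeta_s)^2$, with $\zeta_s\ge-1$, be the likelihood ratio of reward $s$ under $\tilde\nu$ against $\nu_0$. Put
$$h_s=1-\cos\big(\psi(\tilde\nu(S_s))-\psi(\nu_0(S_s))\big),$$
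so that $\mathbb E_0h_s\le\varepsilon/2$.

Given $\tilde\nu$, the past and $S_s$, the variable $\zeta_s$ has mean $-h_s$, and $(1+\zeta_s)^2$ has mean at most $1$. Hence $\zeta_s^2$ has conditional mean at most $2h_s$. Summing over $s\le t_0$ and using orthogonality of martingale differences,
$$\mathbb E_0\sum\zeta_s^2\le t_0\varepsilon,\qquad\mathbb E_0\Big|\sum\zeta_s\Big|\le\sqrt{t_0\varepsilon}+t_0\varepsilon/2.$$
By Markov's inequality, both sums have absolute value at most $1/4$, except with probability $4\sqrt{t_0\varepsilon}+6t_0\varepsilon<1/6$. On that event $|\zeta_s|\le1/2$, so $\log(1+\zeta_s)\ge\zeta_s-\zeta_s^2$, and the full likelihood ratio is at least $1/e$.

Also by Markov's inequality, with $\mathbb P_0$-probability at least $2/3$, at least half the actions have gap at least $D/2$ in $\tilde\nu$. Both events hold with $\mathbb P_0$-probability at least $1/2$, and so with true probability at least $1/(2e)$. The regret is at least $t_0D/(8e)\ge t_0D/22$. ∎

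**Proof of Theorem 2(i).** Assume $\Delta>0$. Let $\tilde\nu$ be a uniform relabeling of $\nu$, and let $\nu_0$ be the constant with $\psi(\nu_0)=\mathbb E\,\psi(\nu(S))$. The first condition of Lemma 11 holds with $\varepsilon=V$. With $D=\Delta$, Chebyshev's inequality bounds the probability in the second condition by $4V/\Delta^2\le4/25$. ∎

**Proof of Theorem 2(ii).** If $n<30k^2$, then $V\le4nJ\le120k^2J$, and (i) gives the claim. Assume now that $n\ge30k^2$.

Let $\mathcal B_1,\mathcal B_2,\mathcal B_3$ be consecutive blocks of $b=\lfloor(n-k)/3\rfloor$ suboptimal arms, listed from better to worse. Then $b\ge0.3n$ and $b-k\ge n/4$. Put $f=\psi\circ\nu$, and let $f_0$ be its minimum over actions inside $\mathcal B_2$.

*Claim.* Let $1\le u\le k$. If an action $S\subseteq\{1,\dots,k\}\cup\mathcal B_2$ has at most $u$ optimal arms, then
$$0\le f(S)-f_0\le\sqrt{C_kn^uJ}.\tag{3}$$

The lower bound follows from the ranking. For the upper bound, the ranking lets us assume that $S$ has exactly $u$ optimal arms. Call them $y_{k-u+1},\dots,y_k$. Draw distinct $y_1,\dots,y_{k-u}$ uniformly from $\mathcal B_1$, and distinct $x_1,\dots,x_k$ uniformly from $\mathcal B_3$. With $F_s=\{y_1,\dots,y_{s-1},x_{s+1},\dots,x_k\}$,
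$$f(S)-f_0\le f(\{y_1,\dots,y_k\})-f(\{x_1,\dots,x_k\})=\sum_{s=1}^k\big[f(F_s+y_s)-f(F_s+x_s)\big].$$
For $s\le k-u$, the set $F_s$ has no optimal arm, and replacing $y_s$ by arm $1$ can only increase the term. So each term is at most $f(F_s+i_s)-f(F_s+x_s)$ for a fixed optimal arm $i_s$.

The set $F_s$ has at most $u-1$ optimal arms, so $(F_s,x_s)$ involves at least $k-u+1$ random arms. Each of its values therefore has probability at most $k!\,(4/n)^{k-u+1}$.

There are at most $kn^k$ triples $(i,j,F)$ with $i\le k<j$. By Lemma 10, the sum of $(f(F+i)-f(F+j))^2$ over these triples is at most $4kn^k\langle d_1\rangle\le4kn^{k+1}J$. Each of our $k$ terms thus has mean square at most $C_kn^uJ$. This proves (3).

*The hard instances.* Let $\nu_0$ be $\nu$ restricted to actions inside $\mathcal B_2$. Choose a uniform $k$-set $W\subseteq\mathcal B_2$, and obtain $\tilde\nu$ by letting the labels in $W$ stand for the optimal arms. Then $\tilde\nu$ is a relabeled residual of $\nu$, so it belongs to $\mathcal C$. The reference $\nu_0$ need not belong to $\mathcal C$.

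Fix an action $S\subseteq\mathcal B_2$. If $S\cap W$ is empty, then $\tilde\nu(S)=\nu_0(S)$. The event $|S\cap W|=u\ge1$ has probability at most $\binom ku(k/b)^u\le C_kn^{-u}$. On that event, (3) gives $(\psi(\tilde\nu(S))-\psi(\nu_0(S)))^2\le C_kn^uJ$. The first condition of Lemma 11 therefore holds with $\varepsilon=C_kJ$.

A uniform action of $\nu$ lies in $\mathcal B_1$ with probability at least $4^{-k}$, and then its value is at least $\max\nu_0$. By Chebyshev's inequality, Lemma 1 and the hypothesis on $\Delta$,
$$\max\nu_0-\mathbb E\,\nu\le2^k\sqrt V\le2^{k+1}\sqrt{nJ}\le\Delta/2.$$
So $S$ has gap at least $\Delta/2$ in $\tilde\nu$ unless it meets $W$. That has probability at most $k^2/b<1/6$. Apply Lemma 11 with $D=\Delta$. ∎

**Proof of Proposition 3.** Let $h\ge3$. Call the best $h$ and worst $h$ arms *outer*, and the other $2h$ arms *middle*. Assign weights $a_i\in\{0,3,\dots,6h\}$ that decrease with rank, with one common weight for the middle arms and distinct weights otherwise.

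Fix a set $Z$ of $h$ outer arms. If the outer part of $S$ equals $Z$, let $\chi(S)$ be the number of optimal middle arms in $S$ divided by $h$. Otherwise, let $\chi(S)=\mathbf 1\{S=\{1,\dots,K\}\}$. With $\epsilon=1/(26h^2)$, define
$$\mu_Z(S)=\tfrac14+\epsilon\Big(\sum_{i\in S}a_i+\chi(S)\Big)\in[\tfrac14,\tfrac34].$$
An improving swap involving an outer arm gains at least $2\epsilon$. An improving swap between middle arms cannot decrease $\chi$. So $\mu_Z$ is ranked. Let $\mathcal C_Z$ consist of its relabelings.

An agent that knows $\mathcal C_Z$ first compares every two arms with the other $K-1$ arms held fixed. The win counts reveal the outer arms and their ranks. It then compares every two middle arms in actions whose outer part is $Z$, where optimal and suboptimal arms differ by $\epsilon/h$. This finds the best action with probability $1-1/T$ in $\mathrm{poly}(N)\log T$ rounds.

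For the lower bound, fix the labels of the outer arms. Choose $Z$ and the labels of the optimal middle arms uniformly. Let $\nu_0$ omit the term $\chi$, and put $T=\binom{2h}h$. Each fixed action has $\chi\ne0$ with probability at most $2/T$, and it has gap at least $\epsilon$ when $\chi=0$. Since $\psi$ is $2$-Lipschitz on $[1/4,3/4]$, Lemma 11 applies with $D=2\epsilon$ and $\varepsilon=1/T$. The regret is $\Omega(\epsilon T)=2^{\Omega(N)}$. ∎

## Appendix D: Proofs of Lemmas 4 and 5

Let $q_{ij}$ be the probability that $i$ beats $j$, given that they are paired. With $\beta=m/\binom n2$,
$$w_i=\beta\sum_{j\ne i}q_{ij},\qquad z_i=\beta\sum_{j\ne i}q_{ji}.$$

**Proof of Lemma 4.** Let $i<i'$, and let $\tau$ exchange them. Couple a match that pairs $i$ with $j$ to its image under $\tau$, generating the bits in both from the same uniform variables.

By (1), in rounds containing $i$, the first match has a bit at least as large as the second. In rounds containing $j$, it has a bit at most as large. The play counts correspond, and the rule for winning is monotone in the two averages. This coupling is also valid for $j=i'$. Therefore
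$$q_{ij}\ge q_{i'j}\quad\text{and}\quad q_{ji}\le q_{ji'}\quad(j\ne i,i'),\qquad q_{ii'}\ge q_{i'i}.\tag{4}$$
Summing gives the monotonicity of $w$ and $z$, and hence $\eta_1\ge\dots\ge\eta_n$.

The numbers of wins and losses of each arm are binomial. By Lemma 10, except with probability $4ne^{-\lambda}\le T^{-2}$, every arm satisfies $|\hat\eta_i-\eta_i|\le2\sqrt{\lambda/B}$. The order statistics then satisfy the same bound.

On this event an accepted arm has $\eta_i>\eta_{k+1}$, and a rejected arm has $\eta_i<\eta_k$, so both decisions are correct. Every arm with $g_i>8\sqrt{\lambda/B}$ passes its test. ∎

**Proof of Lemma 5.** We use the bound $\mathbb P(L>u)=\mathbb P(B>u)\ge1/(2u)$ for $u\ge1$.

*Step 1: from information to wins.* Fix a cube $Q$ that pairs $i<j$, and let $\delta=\psi(\nu_Q(i))-\psi(\nu_Q(j))\in[0,\pi/2]$. Both arms are played at least $L/4$ times, except with probability $2e^{-L/8}$.

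Given which rounds contain $i$, the bits are independent, with means $\nu_Q(i)$ and $\nu_Q(j)$. When both counts are at least $L/4$, Lemma 10 bounds both errors on the $\psi$ scale by $2\sqrt{\lambda/L}$, except with probability $4e^{-\lambda}$.

Thus $q_{ji}\le4e^{-\lambda}$. Also, if $L>64\lambda/\delta^2$, then $i$ beats $j$ with probability at least $1/2$. Averaging over $L$ and $Q$, and using $\mathrm{js}\le\delta^2$,
$$\mathbb E_L\,q_{ij}\ge\frac{d_m(i,j)}{256\lambda}.\tag{5}$$

*Step 2: from wins to score gaps.* Fix $m,L$, and put
$$q=\langle q_{ij}\rangle,\qquad q'=\langle q_{ji}\rangle,\qquad G=\frac1k\sum_{i\le k}g_i^2+\frac1{n-k}\sum_{j>k}g_j^2.$$
Duels within the optimal set cancel in $\sum_{i\le k}(w_i-z_i)$, which therefore equals $\beta k(n-k)(q-q')$. The sum $\sum_{j>k}(z_j-w_j)$ has the same value. Hence
$$\big\langle(w_i-w_j)+(z_j-z_i)\big\rangle=\beta n(q-q').$$

By (4), an optimal arm beats a suboptimal opponent at least as often as an optimal one. This gives $\langle w_i\rangle\le\beta nq$. Similarly, $\langle z_j\rangle\le\beta nq$.

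For a cross pair we have $w_i\ge w_j$ and $z_j\ge z_i$. Factoring differences of squares gives
$$(w_i-w_j)+(z_j-z_i)\le2\sqrt{w_i+z_j}\,(\eta_i-\eta_j).$$
Moreover $0\le\eta_i-\eta_j\le g_i+g_j$, so $\langle(\eta_i-\eta_j)^2\rangle\le2G$. The Cauchy–Schwarz inequality now yields $\beta^2n^2(q-q')^2\le16\beta nqG$.

Since $\beta n\ge2m/n$ and $q'\le4e^{-\lambda}$,
$$G\ge\frac m{8n}(q-2q')\ge\frac{mq}{8n}-e^{-\lambda}.$$
This is also true when $q=0$. Averaging over $m$ and $L$ with (5),
$$\mathbb E\,G\ge\frac{J(\nu)}{2^{11}\lambda H_N}-e^{-\lambda}.\tag{6}$$

*Step 3: from score gaps to decisions.* The gaps satisfy $g_i\le2$ and do not depend on $B$. By Lemma 4, given $m$ and $L$, arm $i$ is correctly decided with probability at least
$$\tfrac12\,\mathbb P\big(B>64\lambda/g_i^2\big)\ge\frac{g_i^2}{256\lambda}.$$
Each acceptance lowers $\Phi$ by at least $1/k$, and each rejection lowers it by at least $1/(n-k)$. The expected decrease is at least $\mathbb E\,G/(256\lambda)$, and (6) completes the proof. ∎

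## Appendix E: Proof of Theorem 6

For the analysis, let the final epoch run to completion. Call an epoch *clean* if it starts by round $T$ and all earlier decisions were correct. At most $T$ epochs start by round $T$. By Lemma 4, a mistake occurs with probability at most $1/T$, and so contributes at most $1$ to the regret.

Let $\nu_e$ be the residual in clean epoch $e$. The total decrease of $\Phi$ is at most $2H_N$, so Lemma 5 gives
$$\mathbb E\sum_{e\text{ clean}}J(\nu_e)\le2^{19}\lambda^2H_N\,(2H_N+Te^{-\lambda})\le2^{21}\lambda^2H_N^2.$$

An epoch occupies at most $\min\{LB,T\}$ rounds, and $L,B$ are independent of the past. We have $\mathbb P(LB=2^s)=(s+1)2^{-s-2}$. With $a=\lfloor\log_2T\rfloor$,
$$\mathbb E\min\{LB,T\}\le\frac{(a+1)(a+2)}8+\frac{a+3}2\le\frac{(a+4)^2}8.$$
Let $J_t=J(\nu_e)$ if round $t$ lies in clean epoch $e$, and let $J_t=0$ otherwise. The last two displays give $\mathbb E\sum_{t\le T}J_t\le\Lambda$.

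Given the history before a clean epoch and its draws $m,L,B$, each action of that epoch is uniform among the actions of $\nu_e$. Its expected gap is therefore $\Delta(\nu_e)\le\omega(J(\nu_e))$. Once $\ell=0$ with no mistake, the gap is zero. By Jensen's inequality,
$$R(\mu,T)\le1+\mathbb E\sum_{t\le T}\omega(J_t)\le1+T\,\omega(\Lambda/T).\qquad∎$$

## Appendix F: Proofs of Corollaries 8 and 9

**Proof of Corollary 8.** Note that $V\le\pi^2/16<1$. To deduce 2 from 1, apply Theorem 2(i) with $t=\lceil1/V\rceil$ to the instances with at most $n$ arms. If its hypothesis fails, then already $\Delta\le5V^{1-\alpha}$.

To deduce 3 from 2, observe that for fixed $a$,
$$V^{1-\alpha}\log^a(e/V)=O\big(\log^a(eT)\,(V+1/T)^{1-\alpha}\big).$$
By Lemma 1, we may then use $\omega(J)=\mathrm{poly}(N,\log T)\,(4NJ+1/T)^{1-\alpha}$ in Theorem 6. Finally, 3 implies 1. ∎

**Proof of Corollary 9.** By Theorem 6, a bound $\Delta^2\le\Gamma J$ on all residuals gives $R\le\sqrt{\Gamma\Lambda T}+1$. Fix a residual with $\ell\ge1$. Let $u$ be the number of optimal arms in a uniform action, and let $\nu^\circ_u$ be the corresponding value of $\nu^\circ$. By the ranking, $\nu_u^\circ$ is nondecreasing in $u$.

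Let $D$ be the average of $\nu(F+i)-\nu(F+j)$ over all triples with $i\le k<j$. For every $m$, the average of $\nu_Q(i)-\nu_Q(j)$ over cross pairs and cubes is also $D$. Lemma 10 and Jensen's inequality give
$$J\ge\frac{\ell D^2}{4n}.\tag{7}$$

(a) Replace the suboptimal arms of a uniform action by the missing optimal arms, one at a time. This gives
$$\Delta\le\kappa\,\frac{k(n-k)}n\,\langle\theta_i-\theta_j\rangle\le\kappa\ell D.$$
By (7), $\Delta^2\le4\kappa^2NKJ$.

(b) Averaging the hypothesis over two disjoint cross pairs shows that $\nu^\circ_u$ is concave in $u$. Put $s=k-u$ and $\gamma_s=\nu^\circ_{u+1}-\nu^\circ_u$, with $\gamma_0=0$. Then $\gamma_s$ is nondecreasing in $s$, and $\Delta\le\mathbb E[s\gamma_s]$.

An action with $s$ suboptimal arms has $s^2$ improving cross swaps, so $D=\mathbb E[s^2\gamma_s]/\mathbb E[s^2]$. Under the law of $s$ weighted by $s$, the nondecreasing functions $s$ and $\gamma_s$ have nonnegative covariance. Hence $\mathbb E[s\gamma_s]\le D\,\mathbb E[s]\le\ell D$. By (7), $\Delta^2\le4NKJ$.

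(c) Both $\nu$ and $\nu^\circ$ lie in the space of functions of degree at most $r$ on $k$-sets. Monomials of degree exactly $\min\{r,k\}$ span this space, so its dimension is at most $N^r$.

The space is invariant under permutations of the arms. Consequently, for an orthonormal basis $(e_a)$, the sum $\sum_ae_a(S)^2$ is independent of $S$ and equals the dimension. The Cauchy–Schwarz inequality and Lemma 1 give $\Delta^2\le N^r\operatorname{Var}\nu^\circ\le4KN^rJ$.

(d) If $n<2k$ or $k\le r$, then $\Delta^2\le\binom nk\operatorname{Var}\nu^\circ\le4^KN^r\operatorname{Var}\nu^\circ$.

Otherwise, take a uniform action consisting of suboptimal arms, and match its arms to the optimal ones at random. Couple the outcomes so that each optimal arm dominates its partner, independently across pairs. If all $k$ replacements together lift the $r$-th largest outcome above a level $y$, then some $r$ of them already do. A uniform choice of $r$ replacements succeeds with probability at least $2^{-k}$. Integrating over $y$,
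$$\nu^\circ_r-\nu^\circ_0\ge2^{-k}(\nu^\circ_k-\nu^\circ_0)\ge2^{-k}\Delta.$$
Since $\mathbb P(u=0)\,\mathbb P(u=r)\ge n^{-r}/C_k$, we again have $\Delta^2\le C_KN^r\operatorname{Var}\nu^\circ$. In both cases, Lemma 1 gives $\Delta^2\le C_KN^rJ$. ∎
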